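# Computing weakly hierarchical interval convexities in linear time, with applications to split decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertrand and Diatta have described weak hierarchies, including the Bandelt and Dress weak hierarchy of a dissimilarity, as interval convexities. We determine the cost of computing such convexities. First, we prove that the Hasse diagram of a weakly hierarchical convexity on $n$ points has at most $n^2$ edges, a tight bound. Second, we compute every $k$-weakly hierarchical convexity, given by a suitable $k$-ary interval function, in time linear in the size of that function. This yields the weak hierarchy of a dissimilarity in time $O(n^3)$, and its split decomposition in time $O(n^4)$ instead of the $O(n^5)$ obtained in 1999. Third, we characterize weak clusters and $d$-splits by scores, as in Landau's theorem on tournaments. With fast matrix multiplication, the two bounds then drop to $O(n^{2.686})$, using randomization, and $O(n^{3.686}\log U)$, for integer dissimilarities bounded by $U$. Reductions from Boolean matrix multiplication and 4-clique detection show that the exponents 3 and 4 are conditionally optimal for combinatorial algorithms.

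*Keywords:* Interval convexity, Weak hierarchy, Split decomposition, Hasse diagram, Isolation index

## 1. Introduction

Some clustering methods fix a definition of a cluster and return every subset of the data that meets it. Two standard methods of this kind, both allowing overlaps, are due to Bandelt and Dress. The first returns the weak clusters of a dissimilarity, which form a weak hierarchy [2]. The second, split decomposition [3], returns weighted bipartitions called $d$-splits, and is a basic construction of phylogenetic networks. Bertrand and Diatta [5, 6] placed the first method in a general framework, in which a cluster is a set containing the interval between any two of its points. Changat et al. [10] extended the framework to intervals with $k$ extremities and to $k$-weak hierarchies. The purpose of [6] is to make this framework useful in data mining, and one of its constructions involves the weak hierarchies of up to $n-1$ dissimilarities on $n$ points. This raises the question of how fast the convex sets can be obtained from the intervals.

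There are only $O(n^2)$ weak clusters or $d$-splits, but each is subject to conditions on all triples or quadruples of points. Direct verification therefore costs $O(n^5)$ and $O(n^6)$, respectively. Berry and Bryant [4] used the correspondence between splits and clusters to lower the cost of split decomposition to $O(n^5)$. Faster algorithms exist for more restricted structures, such as Buneman trees and their refinements [4, 8], circular decomposable metrics [11] and totally balanced dissimilarities [9]. For arbitrary dissimilarities, we know of no earlier bound below $O(n^4)$ for the weak hierarchy, or below $O(n^5)$ for split decomposition. Writing $\omega$ for an exponent of matrix multiplication, we obtain:

- The tight bound $n^2$ on the number of covering pairs of a weakly hierarchical convexity, and the bound $kn^k$ in the $k$-weak case;
- An optimal $O(n^{k+1})$ algorithm for computing a $k$-weakly hierarchical convexity from its intervals;
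- A characterization of the convex sets by a single equation involving one score for each pair of points;
- The weak hierarchy of any dissimilarity, with its isolation indices, in time $O(n^3)$, and the clusters alone in randomized time $\tilde O(n^{(3+\omega)/2})$;
- The complete split decomposition in time $O(n^4)$ and space $O(n^2)$, and in deterministic time $\tilde O(n^{(5+\omega)/2}\log U)$ for integer values at most $U$;
- Reductions of the (min, max) matrix product to the weak hierarchy, and of 4-clique detection to the recognition of a single $d$-split.

Section 2 gathers definitions and known results. Section 3 bounds the number of covering pairs, and Section 4 derives the linear-time algorithm. Scores are introduced in Section 5 and applied to weak hierarchies in Section 6. Section 7 deals with split decomposition and Section 8 with lower bounds. Section 9 discusses the questions that remain.

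## 2. Background

Throughout, $S$ is a set of $n$ points and $k\ge 2$ is a fixed integer. A *convexity* on $S$ is a collection $\mathscr C\subseteq 2^S$ that contains $\varnothing$ and $S$ and is closed under intersection. The *hull* $\langle X\rangle$ of a set or tuple of points $X$ is the least member of $\mathscr C$ containing these points. We put $C\vee D=\langle C\cup D\rangle$. We write $D\prec C$, and call $(D,C)$ a *covering pair* and $D$ a *lower cover* of $C$, if $D$ is maximal among the members strictly contained in $C$. The convexity is *$k$-weakly hierarchical* if every intersection of $k+1$ members equals the intersection of some $k$ of them. For $k=2$ it is called *weakly hierarchical*.

A *$k$-ary interval function* is a map $I:S^k\to 2^S$ such that $I(\mathbf x)$ contains the entries of $\mathbf x$ and depends only on the set of these entries. A set $C$ is *$I$-convex* if $I(\mathbf x)\subseteq C$ for all $\mathbf x\in C^k$. The $I$-convex sets form a convexity $\mathrm{conv}(I)$. We consider the following axiom.

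$(\mathrm V_k)$ Among any $k+1$ distinct points, one belongs to $I(\mathbf x)$ for some tuple $\mathbf x$ whose entries are among the other $k$.

Axiom $(\mathrm V_2)$ is the axiom $(\mathrm W_2)$ of [5, 6]. More generally, if a binary function $I$ satisfies their axiom $(\mathrm W_k)$, then $\mathbf x\mapsto\bigcup_{i,j}I(x_i,x_j)$ satisfies $(\mathrm V_k)$ and has the same convex sets. The next facts are standard (cf. [2, 5, 10]).

**Proposition 1.**

(i) *A convexity is $k$-weakly hierarchical if and only if it equals $\mathrm{conv}(I)$ for some $I$ satisfying $(\mathrm V_k)$.*

(ii) *In such a convexity, some entry of any $(k+1)$-tuple can be deleted without changing its hull. Hence the hull of a nonempty set $X$ is the hull of a tuple in $X^k$.*

PROOF. A convexity fails to be $k$-weakly hierarchical exactly when there are members $C_0,\dots,C_k$ and points $x_0,\dots,x_k$ with $x_i\in C_j\Leftrightarrow i\ne j$. Equivalently, there are $k+1$ points none of which lies in the hull of the others. This proves (ii) and the sufficiency in (i). For the necessity, take $I(\mathbf x)=\langle\mathbf x\rangle$ and use (ii). □

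A *dissimilarity* is a symmetric map $\delta:S\times S\to\mathbb R^+$ vanishing on the diagonal. It is *proper* if it vanishes nowhere else. Its *2-balls*
$$\mathbf B(x,y)=\{z\in S\mid \max\{\delta(x,z),\delta(y,z)\}\le\delta(x,y)\}$$
define an interval function. This function satisfies $(\mathrm V_2)$, because every triangle has a longest side. A nonempty set $C$ is a *weak cluster* if its *isolation index*
$$\iota(C)=\min_{x,y\in C,\ z\notin C}\big(\max\{\delta(x,z),\delta(y,z)\}-\delta(x,y)\big)$$
is positive, with $\iota(S)=\infty$. The weak clusters form the *Bandelt and Dress weak hierarchy* $\mathcal W_{\mathcal{BD}}(\delta)$. They are the nonempty $\mathbf B$-convex sets, and each equals $\mathbf B(a,b)$ for any two of its points $a,b$ realizing its diameter [6, Propositions 17 and 18].

When dealing with splits, we denote the dissimilarity by $d$. A *split* $A|B$ is a partition of $S$ into two nonempty sets. It *extends* the *quartet* $xy|zr$ if $x,y$ lie on one side and $z,r$ on the other; $x=y$ and $z=r$ are allowed. With a quartet we associate
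$$p_1=d(x,y)+d(z,r),\qquad p_2=d(x,z)+d(y,r),\qquad p_3=d(y,z)+d(x,r),\tag{1}$$
and $\beta(xy|zr)=\frac12(\max\{p_1,p_2,p_3\}-p_1)$. The *isolation index* $\alpha_\sigma$ of a split $\sigma$ is the minimum of $\beta$ over the quartets that it extends, and $\sigma$ is a *$d$-split* if $\alpha_\sigma>0$. Let $\chi_\sigma(x,y)$ be 1 if $\sigma$ separates $x$ from $y$, and 0 otherwise.

**Theorem 2.** [3, Theorems 1 and 2]

(i) *For every quartet $q$, the sum of $\alpha_\sigma$ over the splits $\sigma$ extending $q$ is at most $\beta(q)$.*

(ii) *We have $d=d_0+\sum_\sigma\alpha_\sigma\chi_\sigma$, where the residue $d_0$ has no $d_0$-split.*

Computing the *split decomposition* means finding the $d$-splits, their indices and $d_0$. Computing a weak hierarchy means giving, for each cluster, its size and a pair of points of which it is the hull.

We count arithmetic operations, comparisons and queries "$z\in I(\mathbf x)$?" at unit cost on a random access machine. The notation $\tilde O$ hides powers of $\log n$. We fix $\omega\in(2,3]$ such that $n\times n$ integer matrices can be multiplied in $O(n^\omega)$ operations, and put
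$$\kappa=(3+\omega)/2 .$$
By [22], one may take $\omega=2.3716$, so that $\kappa<2.686$.

## 3. The covering pairs of a $k$-weakly hierarchical convexity

In this section, $\mathscr C$ is a $k$-weakly hierarchical convexity on $S$. For a nonempty $C\in\mathscr C$ and $\mathbf h\in S^{k-1}$, let
$$G(C)=\{\mathbf x\in S^k\mid\langle\mathbf x\rangle=C\},\qquad \deg_C\mathbf h=|\{y\in S\mid(\mathbf h,y)\in G(C)\}| .$$
The tuples in $G(C)$ are the *generators* of $C$. We have $G(C)\neq\varnothing$ by Proposition 1, and
$$\sum_{\mathbf h}\deg_C\mathbf h=|G(C)|,\qquad \sum_C|G(C)|=n^k.\tag{2}$$

**Definition 3.** The *table* of $\mathscr C$ consists of an identifier and the size of each member, together with the array $\mathbf x\mapsto\langle\mathbf x\rangle$ on $S^k$. A *diagram* of $\mathscr C$ is its table together with at most $kn^k$ pairs of members $(D,C)$, called *arcs*, such that $D\subsetneq C$ for every arc and every covering pair is an arc.

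One pass through the table produces all the lists $G(C)$. A join $C\vee D$ of nonempty members then takes constant time. Indeed, by Proposition 1(ii), it is the largest hull of a $k$-tuple formed from the entries of one generator of $C$ and one of $D$. Membership also takes constant time, since $x\in C$ means $C\vee\langle x\rangle=C$.

The next proposition shows that diagrams exist, and how to keep them small.

**Proposition 4.** *Let $C\in\mathscr C$ be nonempty. Let $\mathscr D$ be a list of distinct members strictly contained in $C$, including all lower covers of $C$. Given the table and the lists of generators, one can select in time $O(|\mathscr D|+|G(C)|)$ at most $k|G(C)|$ members of $\mathscr D$ that still include all lower covers of $C$.*

PROOF. If $\mathscr D=\{\varnothing\}$, keep it. Otherwise $\varnothing$ is not a lower cover, and we discard it. Write $\deg$ for $\deg_C$. For each remaining $D$, take a generator and reorder it as $(\mathbf h_D,v_D)$, so that $\mathbf h_D$ has the largest degree among the $k$ tuples obtained by deleting one entry. We make two observations.

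(a) *If $D\prec C$, then $\deg\mathbf h_D\ge1$.* For $y\in C\setminus D$, we have $\langle\mathbf h_D,v_D,y\rangle=C$. Some entry can be deleted, and it is not $y$. Thus some $(k-1)$-subtuple of $(\mathbf h_D,v_D)$ has positive degree.

(b) *If $\langle\mathbf h,v_0\rangle$ and $\langle\mathbf h,v\rangle$ are proper subsets of $C$ with join $C$, then $(\mathbf h^-,v_0,v)\in G(C)$ for some $\mathbf h^-$ obtained by deleting an entry of $\mathbf h$.* Indeed, some entry of $(\mathbf h,v_0,v)$ can be deleted, and it is neither of the last two.

Discard the members with $\deg\mathbf h_D=0$, and group the others according to $\mathbf h_D$. In the group of $\mathbf h$, choose a member $D_0=\langle\mathbf h,v_0\rangle$ of largest size. Keep only $D_0$ and the members $D$ with $D\vee D_0=C$. A lower cover $D\ne D_0$ of the group cannot contain $D_0$, so it is kept. Together with (a), this shows that no lower cover is lost.

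By (b), for each kept $D\ne D_0$, the point $v_D$ is counted in one of the $k-1$ numbers $\deg(\mathbf h^-,v_0)$. Each of them is at most $\deg\mathbf h$, by the choice of $\mathbf h_{D_0}$. The group therefore retains at most $1+(k-1)\deg\mathbf h\le k\deg\mathbf h$ members, and (2) gives the bound.

The degrees are obtained by scanning $G(C)$. Degrees and groups are stored in arrays indexed by $S^{k-1}$, which are allocated once and whose used cells are cleared after each call. This gives the stated time. □

**Theorem 5.** *A $k$-weakly hierarchical convexity on $n$ points has at most $kn^k$ covering pairs. A weakly hierarchical convexity has at most $n^2$, and this value is attained for every $n$.*

PROOF. The first assertion follows from Proposition 4 and (2). For $k=2$, it suffices to show that a nonempty member $C$ has at most $|G(C)|$ lower covers. We may assume that it has at least two, so that none is empty.

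Write each lower cover as $\langle u,v\rangle$ with $\deg u\ge\deg v$. If $u\ne v$ and the degrees are equal, charge $1/2$ to each of $u$ and $v$. Otherwise, charge 1 to $u$. Consider a point $u$ charged by $m\ge1$ lower covers $\langle u,v_1\rangle,\dots,\langle u,v_m\rangle$. By (a), $\deg u\ge1$. By (b), $\langle v_i,v_j\rangle=C$ for $i\ne j$, so
$$m-1\le\deg v_i\le\deg u\qquad\text{for all } i.$$
If $m\le\deg u$, the charge of $u$ is at most $\deg u$. Otherwise $m=\deg u+1\ge2$, and $\deg v_i=\deg u$ for all $i$. Moreover $v_i\ne u$, because distinct lower covers are incomparable. The charge of $u$ is then $m/2\le\deg u$. Summing over $u$ proves the bound.

The intervals of $\{1,\dots,n\}$, together with $\varnothing$, have $n+2\binom n2=n^2$ covering pairs. □

A diagram lets us evaluate a condition on all the members at once.

**Proposition 6.** *Let $*$ be an associative, commutative and idempotent operation, and let values $a(\mathbf x)$ be given for $\mathbf x\in S^k$. For a nonempty $C\in\mathscr C$, let $F(C)$ be the $*$-product of the values $a(\mathbf x)$ with $\mathbf x\in C^k$. Given a diagram, all the $F(C)$ can be computed in $O(n^k)$ operations.*

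PROOF. A tuple of $C^k$ either generates $C$ or lies in a lower cover of $C$. By idempotence, $F(C)$ is thus the product of the $a(\mathbf x)$ with $\mathbf x\in G(C)$ and of the $F(D)$ over the arcs $(D,C)$ with $D\ne\varnothing$. Process the members by increasing size. □

We call this computation a *sweep*. It will be used with logical disjunction, minimum and join.

## 4. From the interval function to its convexity in linear time

Let $I$ satisfy $(\mathrm V_k)$. As in the algorithms of Bandelt and Dress, we insert the points one at a time. The gain comes from maintaining a diagram.

For $T\subseteq S$, the restriction $I_T(\mathbf x)=I(\mathbf x)\cap T$ satisfies $(\mathrm V_k)$ on $T$. Fix a nonempty $T$ and $z\notin T$, write $X+z$ for $X\cup\{z\}$, and let
$$\mathscr C=\mathrm{conv}(I_T),\qquad\mathscr C'=\mathrm{conv}(I_{T+z}).$$
Hulls, joins and $\prec$ refer to $\mathscr C$ unless stated otherwise. Every member of $\mathscr C'$ meets $T$ in a member of $\mathscr C$. Hence $\mathscr C'$ is described by
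$$\mathscr C_0=\{C\in\mathscr C\mid C\in\mathscr C'\}\quad\text{and}\quad\mathscr C_1=\{C\in\mathscr C\mid C+z\in\mathscr C'\}.$$
The collection $\mathscr C_1$ contains $T$ and is closed under intersection. So each $C\in\mathscr C$ lies in a least member $\gamma(C)$ of $\mathscr C_1$. Finally, put
$$K(\mathbf h)=\langle I(\mathbf h,z)\cap T\rangle\quad\text{for }\mathbf h\in(T+z)^{k-1},\qquad f(C)=\bigvee_{\mathbf h\in(C+z)^{k-1}}K(\mathbf h).$$

**Proposition 7.** *The following hold for $C\in\mathscr C$.*

(i) *$C\in\mathscr C_0$ if and only if no $\mathbf x\in C^k$ has $z\in I(\mathbf x)$.*

(ii) *$C\subseteq f(C)$, with equality if and only if $C\in\mathscr C_1$. Moreover, $\gamma(C)=\gamma(f(C))$.*

(iii) *Suppose that $C$ is the hull of the entries other than $z$ of a tuple $\mathbf x\in(T+z)^k$. The hull of $\mathbf x$ in $\mathscr C'$ is $C$ if $z$ is not an entry and $C\in\mathscr C_0$. Otherwise it is $\gamma(C)+z$.*

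(iv) *Every covering pair of $\mathscr C'$ has one of the forms*

- *$(D,E)$, with $D\prec E$ and $E\in\mathscr C_0$;*
- *$(D,\gamma(D)+z)$, with $D\in\mathscr C_0$;*
- *$(D+z,\gamma(E)+z)$, with $D\prec E$ and $D\in\mathscr C_1$.*

PROOF. (i). This restates the definition. It shows that a member of $\mathscr C$ contained in a member of $\mathscr C_0$ belongs to $\mathscr C_0$.

(ii). We have $x\in K(x,\dots,x)$, so $C\subseteq f(C)$. Since $C\in\mathscr C$, the set $C+z$ is convex exactly when $I(\mathbf h,z)\cap T\subseteq C$ for all $\mathbf h\in(C+z)^{k-1}$, that is, when $f(C)\subseteq C$. As $f$ is monotone, a fixed point of $f$ contains $C$ if and only if it contains $f(C)$.

(iii). A member of $\mathscr C'$ containing the entries of $\mathbf x$ contains $C$. If it avoids $z$, then $z$ is not an entry and $C\in\mathscr C_0$. If it contains $z$, it contains $\gamma(C)+z$.

(iv). If neither set of the pair contains $z$, the first form follows from the remark in (i). If the pair is $(D,C+z)$ with $z\notin D$, then $D\subsetneq\gamma(D)+z\subseteq C+z$, so $C=\gamma(D)$. If it is $(D+z,C+z)$, choose $E$ with $D\prec E\subseteq C$. Then $D\subsetneq\gamma(E)\subseteq C$, so $C=\gamma(E)$. □

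**Theorem 8.** *If $I$ satisfies $(\mathrm V_k)$, a diagram of $\mathrm{conv}(I)$ can be computed deterministically in time $O(n^{k+1})$ and working space $O(n^k)$. All the convex sets can be listed within the same time.*

PROOF. The case of one point is trivial. We show how to pass from a diagram of $\mathscr C$ to a diagram of $\mathscr C'$ in time $O(n^k)$.

1. Find $\mathscr C_0$ by one sweep, using Proposition 7(i).
2. Compute each $K(\mathbf h)$ with $O(n)$ queries and joins. For $\mathbf x\in T^k$, let $a(\mathbf x)$ be the join of the boundedly many $K(\mathbf h)$ such that every entry of $\mathbf h$ is $z$ or an entry of $\mathbf x$. A sweep gives $f(C)$ for all nonempty $C$, and $f(\varnothing)=K(z,\dots,z)$.
3. Compute $\mathscr C_1$ and $\gamma$ by Proposition 7(ii), taking the members by decreasing size.
4. Create the members of $\mathscr C'$ with their sizes, and fill in the new table by Proposition 7(iii).
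5. Form the pairs listed in Proposition 7(iv), using all arcs $(D,E)$ in place of the pairs $D\prec E$. These are $O(n^k)$ strict inclusions between members of $\mathscr C'$, and they include all its covering pairs. Remove duplicates by radix sorting. Then apply Proposition 4 to each nonempty member of $\mathscr C'$. By (2), at most $k(|T|+1)^k$ arcs remain.

Each step takes time $O(n^k)$, and there are $n-1$ insertions. At the end, each of the at most $n^k+1$ members is listed with $n$ membership tests. □

**Corollary 9.** *For every dissimilarity $\delta$, the weak hierarchy $\mathcal W_{\mathcal{BD}}(\delta)$ and all its isolation indices can be computed in time $O(n^3)$ and space $O(n^2)$.*

PROOF. Apply Theorem 8 to $\mathbf B$. For each $z$, one sweep gives the minimum of $\max\{\delta(x,z),\delta(y,z)\}-\delta(x,y)$ over $x,y\in C$, for all clusters $C$. Use it to update $\iota(C)$ whenever $z\notin C$. □

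**Remark 10.** The path-based dissimilarities of [6] satisfy $\delta_1=\delta$ and $\delta_\ell(x,y)=\min_z\max\{\delta_{\ell-1}(x,z),\delta(z,y)\}$. The filtrations of $\mathcal W_{\mathcal{BD}}(\delta)$ in [6, Section 7] depend only on which weak clusters of $\delta$ are weak clusters of each $\delta_\ell$. For a given $\ell$, this is decided by $n$ sweeps. These filtrations thus cost no more, up to a constant factor, than running the recursion for the $\delta_\ell$.

## 5. Weak clusters and splits in terms of scores

### 5.1. Two counting identities

In a tournament, the scores of the players of a set $C$ add up to at least $\binom{|C|}2$, with equality exactly when no player of $C$ beats an outsider. These are Landau's inequalities [16]. An interval function satisfying $(\mathrm V_2)$ can be read as a tournament in which each triple of points is contested by its three pairs.

Let $I$ satisfy $(\mathrm V_2)$, with $I(x,x)=\{x\}$ for all $x$. For three distinct points, let $m(x,y,z)\in\{1,2,3\}$ be the number of them that lie in the interval of the other two. The *score* of two distinct points is
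$$\mathrm{sc}(x,y)=\sum_{z\in I(x,y)\setminus\{x,y\}}\frac1{m(x,y,z)} .$$

**Theorem 11.** *For every $C\subseteq S$,*
$$\sum_{\{x,y\}\subseteq C,\ x\neq y}\mathrm{sc}(x,y)\ \ge\ \binom{|C|}3,$$
*with equality if and only if $C$ is $I$-convex. In particular, the scores determine $\mathrm{conv}(I)$.*

PROOF. Expand the scores. A triple contained in $C$ contributes $m$ terms equal to $1/m$. The other terms are positive, and there is one for each pair $\{x,y\}\subseteq C$ and each $z\in I(x,y)\setminus C$. □

For a proper dissimilarity without ties, $\mathrm{sc}(x,y)=|\mathbf B(x,y)|-2$. Its weak hierarchy therefore depends only on the sizes of its 2-balls.

**Example 12.** Consider the dissimilarity of [6, Figure 2] on $\{a,b,c,d,e\}$. It equals 2 on $ce,de$, 4 on $ac,ad,bc,bd$, 6 on $cd$, 7 on $ab$, and 8 on $ae,be$. The nonzero scores are $\mathrm{sc}(a,b)=2$, $\mathrm{sc}(c,d)=3$ and $\mathrm{sc}(a,e)=\mathrm{sc}(b,e)=5/2$. The 2-ball $\mathbf B(a,b)=\{a,b,c,d\}$ has total score $5>\binom43$, so it is not a weak cluster.

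There is a similar identity for splits. Summarizing quartets by weights on pairs is a known device in tree inference [19, 20], and we need the following exact form of it. A *pairing* is one of the three partitions of a set of four distinct points into two pairs.

**Proposition 13.** *Let $w$ be a real function on pairings whose three values on each 4-set add up to the same number $c$. For $x\ne y$, let $W(x,y)=\sum_{\{z,r\}}w(xy|zr)$. If $A|B$ is a split with $|A|=a$ and $|B|=b$, the sum of $w$ over the pairings that it extends equals*
$$\frac c2\left[\binom a3b+a\binom b3+2\binom a2\binom b2\right]-\frac12\sum_{x\in A,\ y\in B}W(x,y).$$

PROOF. In the last sum, a pairing is counted once for each of its pairs that the split separates. A 4-set lying on one side contributes 0. A 4-set with exactly three points on one side contributes $c$. A 4-set with two points on each side contributes $2(c-w(q))$, where $q$ is its pairing extended by the split. □

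### 5.2. Computing the scores

For a symmetric integer matrix $\rho$ on $S$, integer weights $\varphi$ on $S$ and integers $s,t$, define the *ball sums*
$$N_{s,t}(x,y)=\varphi\big(\{z\mid\rho(x,z)\le\rho(x,y)+s,\ \ \rho(y,z)\le\rho(x,y)+t\}\big),$$
where $\varphi(X)=\sum_{z\in X}\varphi(z)$. They can be computed by the bucketing technique used for dominance and (min, max) products [17, 12].

**Proposition 14.** *For given $\rho,\varphi,s,t$, all the values $N_{s,t}(x,y)$ can be computed deterministically in time $O(n^\kappa)$.*

PROOF. Let $b=\lceil n^{(\omega-1)/2}\rceil$ and sort each row of $\rho$. The set $P_x(\theta)=\{z\mid\rho(x,z)\le\theta\}$ is an initial segment of row $x$. Let $P_x^\circ(\theta)$ be obtained by rounding its length down to a multiple of $b$. It suffices to compute
$$\varphi\big(P^\circ_x(\theta+s)\cap P^\circ_y(\theta+t)\big)\quad\text{at }\theta=\rho(x,y).$$
Indeed, fewer than $2b$ points are cut off for each pair, and they can be examined directly in total time $O(n^2b)$.

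Let $\theta$ increase through the values of $\rho$. Each of the $2n$ sets $P_x^\circ(\theta+s)$ and $P_x^\circ(\theta+t)$ changes at most $n/b$ times. Divide the values into runs, opening a new run as soon as more than $n$ changes have occurred since the first value of the current run. There are at most $1+2n/b$ runs, and at most $3n$ sets occur within each. One product of a $3n\times n$ matrix by an $n\times3n$ matrix gives the weights of all their pairwise intersections. Including sorting and binary searches, the total time is $O(n^{\omega+1}/b+n^2b+n^2\log n)=O(n^\kappa)$. □

Let $\rho=\delta$ be a proper integer dissimilarity and $\varphi=1$. The scores of $\mathbf B$ are given by
$$6\,\mathrm{sc}=2N_{0,0}+N_{-1,0}+N_{0,-1}+2N_{-1,-1}-6.\tag{3}$$
Indeed, a third point of $\mathbf B(x,y)$ contributes 6, 3 or 2 according as the triangle has one, two or three longest sides. The points $x$ and $y$ contribute 3 each.

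## 6. The Bandelt and Dress weak hierarchy in subcubic time

By Theorem 11, it remains to evaluate a quadratic form on the 2-balls that might be convex. Writing all of them down would already take cubic time. We therefore describe each candidate by its difference from a 2-ball generated within a random sample. The proof uses three familiar tools: the $\varepsilon$-net argument [15], isolation by residues modulo primes [13], and the correction of a product computed on a nearby vector [7].

**Theorem 15.** *For every dissimilarity $\delta$, the weak hierarchy $\mathcal W_{\mathcal{BD}}(\delta)$ can be computed in time $\tilde O(n^{(3+\omega)/2})$ by a randomized algorithm with error probability $O(n^{-2})$.*

PROOF. Replace each point by two copies, and give distinct copies of $x$ and $y$ the dissimilarity $\delta(x,y)+1$. A convex set with at least two points then contains both copies of a point or neither. The weak clusters with at least two points are thus the doubled weak clusters of $\delta$. So we may assume that $\delta$ is proper and, after replacing values by ranks, integer-valued.

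Call a set $p$ of at most two points a *base*. Let $\mathbf B(p)$ be its 2-ball, with $\mathbf B(p)=p$ if $|p|\le1$, and let $c_p$ be the indicator vector of $\mathbf B(p)$. Compute the matrix $Q=6\,\mathrm{sc}$, with zero diagonal, by (3). By Theorem 11,
$$\mathbf B(p)\text{ is convex}\iff c_p^{\mathsf T}Qc_p=12\binom{|\mathbf B(p)|}3.\tag{4}$$

*Step 1: random choices.* Label the points $1,\dots,n$ in uniformly random order. Let $L=\lceil\log_2n\rceil$ and $m=7L$. For $0\le i\le L$, cut $S$ into consecutive *$i$-blocks* of $2^i$ points, the last possibly shorter. Let $R_i$ be the first $i$-block, so that $R_L=S$. Also choose independent uniform weights $\psi(z)\in\{1,\dots,n^7\}$. With probability $1-O(n^{-2})$, the following hold for all bases $p,q$ and all $i$.

(E1) If $\psi(\mathbf B(p)\cap R_i)=\psi(\mathbf B(q)\cap R_i)$, then $\mathbf B(p)\cap R_i=\mathbf B(q)\cap R_i$.

(E2) If the symmetric difference $Z=\mathbf B(p)\triangle\mathbf B(q)$ misses $R_i$, then $|Z\cap Y|\le m$ for every $i$-block $Y$.

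Indeed, each of the $O(n^4L)$ instances of (E1) fails with probability at most $n^{-7}$. For (E2), take $Y\ne R_i$ and condition on the set $R_i\cup Y$. If it contains more than $m$ points of $Z$, they all fall in $Y$ with probability at most $2^{-m}\le n^{-7}$, because $|Y|\le|R_i|$. There are $O(n^5)$ choices of $p,q,i,Y$. We now assume (E1) and (E2).

*Step 2: parents.* The *nodes of level $i$* are the $O(4^i)$ bases contained in $R_i$. For each node $p$ of level $i+1$, choose as its *parent* any node $q$ of level $i$ with
$$\mathbf B(q)\cap R_i=\mathbf B(p)\cap R_i,$$
if there is one. By (E1), parents are found by sorting the values $\psi(\mathbf B(p)\cap R_i)$, which are ball sums on $R_{i+1}$. Discard the nodes whose chain of parents stops before level 0.

No node $p$ of level $L$ with $C=\mathbf B(p)$ convex is discarded. To see this, suppose that the 2-ball of its ancestor of level $i+1$ agrees with $C$ on $R_{i+1}$. The set $C\cap R_i$ is convex for the restriction of $\delta$ to $R_i$. It therefore equals $\mathbf B(q)\cap R_i$ for some base $q\subseteq R_i$. So a parent exists, and the 2-ball of any parent agrees with $C$ on $R_i$.

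*Step 3: differences.* For each node $p$ of level $i+1$ with parent $q$, we list $Z=\mathbf B(p)\triangle\mathbf B(q)$. Take an $i$-block $Y$, one of the first $mL$ primes, and a residue class modulo this prime. Let $\varphi(z)=z$ for the points of $Y$ in this class, and $\varphi(z)=0$ elsewhere. One application of Proposition 14 on $R_{i+1}\cup Y$ gives
$$|\varphi(\mathbf B(p))-\varphi(\mathbf B(q))|$$
for all these nodes. Whenever this number is the label of a point, test directly whether that point belongs to $Z$.

Repeating this for all blocks, primes and classes finds every $z\in Z$. Indeed, by (E2), its block contains fewer than $m$ other points $z'$ of $Z$, and each difference $z-z'$ has fewer than $L$ prime divisors. For one of the primes, $z$ is thus the only point of $Z\cap Y$ in its class, and the displayed number is $z$.

The number of classes is polylogarithmic in $n$, and $|R_{i+1}\cup Y|\le3\cdot2^i$. Level $i$ therefore costs $\tilde O((n/2^i)2^{i\kappa})$, and all levels together cost $\tilde O(n^\kappa)$. Each list produced at level $i$ has $\tilde O(n/2^i)$ points.

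*Step 4: evaluation.* Let $j$ be the least integer with $2^j\ge n^{(5-\omega)/4}$. Then $j\le L$ and $4^j\ge n$. Write down $c_q$ for all nodes $q$ of level $j$. Compute all the vectors $Qc_q$ by $O(4^j/n)$ square matrix products, and then the numbers $c_q^{\mathsf T}Qc_q$. This takes time $O(4^jn^{\omega-1})=O(n^\kappa)$.

Let $p$ be a surviving node of level $L$, and $q$ its ancestor of level $j$. The vector $e=c_p-c_q$ is supported on the union of the lists along the chain from $p$ to $q$. This union has $\tilde O(n/2^j)$ points, and each entry of $e$ is available in constant time. Hence
$$c_p^{\mathsf T}Qc_p=c_q^{\mathsf T}Qc_q+2e^{\mathsf T}(Qc_q)+e^{\mathsf T}Qe$$
is obtained in time $\tilde O(n^2/4^j)$. Over all $p$, the time is $\tilde O(n^4/4^j)=\tilde O(n^\kappa)$.

The sizes $|\mathbf B(p)|$ are ball sums, so (4) identifies the convex 2-balls. Duplicates are removed using (E1) with $i=L$. □

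## 7. From weak hierarchies to split decomposition

### 7.1. A quartic algorithm

We use the usual passage from splits to clusters (cf. [3, 4]). For $r\in S$, the *Farris transform* of $d$ is, up to sign and scale,
$$\rho_r(x,y)=d(x,y)-d(x,r)-d(y,r).$$
With the notation (1),
$$p_2-p_1=\rho_r(x,z)-\rho_r(x,y),\qquad p_3-p_1=\rho_r(y,z)-\rho_r(x,y).\tag{5}$$

**Theorem 16.** *The split decomposition of any dissimilarity can be computed deterministically in time $O(n^4)$ and working space $O(n^2)$.*

PROOF. Fix $r_0\in S$. On $T=S\setminus\{r_0\}$, define
$$I(x,y)=\{x,y\}\cup\{z\in T\mid\beta(xy|zr_0)=0\}.$$
One of the three pairings of any 4-set has $\beta=0$, so $I$ satisfies $(\mathrm V_2)$. The side of a $d$-split that avoids $r_0$ is $I$-convex. Theorem 8 therefore gives, in time $O(n^3)$, a diagram whose $O(n^2)$ nonempty members $A$ include all these sides.

For each pair $(z,r)\in S^2$, one sweep of this diagram computes $\min_{x,y\in A}\beta(xy|zr)$ for all $A$. Use this value to update the index of $A|(S\setminus A)$ whenever $z,r\notin A$. After $n^2$ sweeps, of cost $O(n^2)$ each, the indices of all candidates are known. Keep those with positive index. The residue is obtained with $O(n^2)$ further operations per split. □

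### 7.2. A subquartic algorithm

Scores allow all the candidates to be tested together.

**Proposition 17.** *Let $d$ be an integer dissimilarity and $\Sigma$ a list of $O(n^2)$ splits. Each of the following tasks takes deterministic time $O(n^{\kappa+1})$.*

(i) *Find the $d$-splits in $\Sigma$.*

(ii) *Given an integer $M\ge0$, and assuming that all members of $\Sigma$ are $d$-splits, find those with $2\alpha_\sigma>M$.*

PROOF. Replace each point by two copies at dissimilarity 0, and lift the splits of $\Sigma$. Their indices are unchanged, and are now attained on quartets of four distinct points. So it suffices to consider pairings.

Call a pairing *top* if $p_1=\max\{p_1,p_2,p_3\}$, and *near* if $0<\max\{p_1,p_2,p_3\}-p_1\le M$. For $i\in\{2,3\}$, let $u_i(s)$ be 1 if $p_i\le p_1+s$, and 0 otherwise.

For (i), put
$$w=2u_2(0)u_3(0)+u_2(-1)u_3(0)+u_2(0)u_3(-1)+2u_2(-1)u_3(-1).$$
If a 4-set has $m$ top pairings, each of them has weight $6/m$, and its other pairings have weight 0. Thus Proposition 13 applies with $c=6$. A split of $\Sigma$ is a $d$-split exactly when the pairings that it extends have total weight 0.

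For (ii), let $e_i=u_i(-1)-u_i(-M-1)$, which indicates that $p_1-M\le p_i<p_1$. Put
$$w=2u_2(M)u_3(M)-2u_2(0)u_3(0)-e_2\big(u_3(0)+u_3(-1)\big)-e_3\big(u_2(0)+u_2(-1)\big).$$
On a pairing that is not top, only the first term can be nonzero. The weight is then 2 if the pairing is near, and 0 otherwise. On a top pairing, the first two terms cancel. If its 4-set has $m$ top and $\nu$ near pairings, the last two terms add up to $-2\nu$ for $m=1$, to $-\nu$ for $m=2$, and to 0 for $m=3$. Thus Proposition 13 applies with $c=0$. A $d$-split extends no top pairing, so it satisfies $2\alpha_\sigma>M$ exactly when the pairings that it extends have total weight 0.

In both cases, $w$ is a combination of boundedly many products $u_2(s)u_3(t)$. Fix $r$. By (5), the sums of such a product over $z$ are ball sums for $\rho_r$, once the terms with $z\in\{x,y,r\}$ are subtracted. Summing over $r$ gives $2W$. By Proposition 14, the matrix $W$ is therefore computed in time $O(n^{\kappa+1})$.

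Let $X$ be the $|\Sigma|\times n$ matrix whose rows indicate one side of each split. The product $XW$ costs $O(n^{\omega+1})$. It yields all the sums $\sum_{x\in A,y\in B}W(x,y)$ with $O(n^3)$ further operations. Since $\omega\le\kappa$, Proposition 13 completes the proof. □

Proposition 17(ii) compares all indices with the same threshold. To find their values, we must compare each with its own threshold. This is possible because the indices can be raised independently of one another. That property belongs to the theory of [3], and we derive it from Theorem 2 for completeness.

**Proposition 18.** *Let $d'=d+\sum_\tau\lambda_\tau\chi_\tau$, where $\tau$ ranges over the $d$-splits and $\lambda_\tau\ge0$. Each $d$-split $\sigma$ has index $\alpha_\sigma+\lambda_\sigma$ with respect to $d'$.*

PROOF. Let $q=xy|zr$ be extended by $\sigma$. Exchanging $x$ and $y$ if necessary, we have $p_1<p_3$ and $p_2\le p_3$. Then no $d$-split extends $yz|xr$.

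Consider the effect of adding $\lambda_\tau\chi_\tau$. If $\tau$ extends $q$, then $p_2$ and $p_3$ increase by $2\lambda_\tau$ and $p_1$ is unchanged. If $\tau$ extends $xz|yr$, then $p_1$ and $p_3$ increase by $2\lambda_\tau$ and $p_2$ is unchanged. In every other case, the three sums increase equally. Hence $p_3$ remains the largest sum, and $\beta(q)$ increases by the sum of the $\lambda_\tau$ over the $d$-splits extending $q$.

The new value of $\beta(q)$ is thus at least $\alpha_\sigma+\lambda_\sigma$. If $q$ is chosen with $\beta(q)=\alpha_\sigma$, no other $d$-split extends it, by Theorem 2(i), and equality holds. □

**Theorem 19.** *The split decomposition of a dissimilarity with values in $\{0,\dots,U\}$, where $U\ge2$, can be computed deterministically with $O(n^{(5+\omega)/2}\log U)$ operations on integers of $O(\log(nU))$ bits.*

PROOF. List $O(n^2)$ candidates in time $O(n^3)$, as in Theorem 16, and select the $d$-splits by Proposition 17(i). The unknown numbers $a_\sigma=2\alpha_\sigma$ lie in $\{1,\dots,2U\}$. Given any thresholds $t_\sigma\in\{0,\dots,2U\}$, form
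$$d'=2d+\sum_\sigma(2U-t_\sigma)\chi_\sigma .$$
Let $X$ be the indicator matrix of the $d$-splits, $J$ the all-ones matrix of the same shape, and $\Lambda$ the diagonal matrix of the coefficients $2U-t_\sigma$. The sum above is $X^{\mathsf T}\Lambda(J-X)$ plus its transpose, so it costs $O(n^{\omega+1})$. The values of $d'$ are $O(n^2U)$.

By Proposition 18, applied to $2d$, the index of $\sigma$ for $d'$ is $a_\sigma+2U-t_\sigma$. This number is positive, and it exceeds $2U$ if and only if $a_\sigma>t_\sigma$. One application of Proposition 17(ii) to $d'$, with $M=4U$, thus decides all these inequalities. A simultaneous binary search finds every $a_\sigma$ in $O(\log U)$ rounds. One more matrix product gives the residue. □

## 8. Lower bounds

The running time of Theorem 8 is optimal without any hypothesis.

**Proposition 20.** *A deterministic algorithm that computes $\mathrm{conv}(I)$ for all $I$ satisfying $(\mathrm V_k)$ makes at least $2\binom n{k+1}$ queries in the worst case.*

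PROOF. On $\{1,\dots,n\}$, let $I(\mathbf x)=\{\min\mathbf x,\dots,\max\mathbf x\}$. There are $2\binom n{k+1}$ ways to choose $k$ distinct points and a point $z$ outside their interval. Adding $z$ to the interval of these $k$ points preserves $(\mathrm V_k)$, but the original interval is no longer convex. Each of the corresponding queries must therefore be made. □

For inputs given by a dissimilarity, we have two reductions. The *(min, max)-product* of two $n\times n$ matrices $P,P'$ has entries $\min_z\max\{P(x,z),P'(z,y)\}$. It includes Boolean matrix multiplication, and it is the step from $\delta_{\ell-1}$ to $\delta_\ell$ in Remark 10.

**Proposition 21.** *A (min, max)-product can be computed from $O(\log n)$ weak hierarchies of dissimilarities on $3n$ points, with $O(n^2\log n)$ additional operations.*

PROOF. Replace the entries by ranks in $\{1,\dots,2n^2\}$, and choose thresholds $t(x,y)$ in the same range. Take disjoint copies $X,Y,Z$ of the index set. For $x\in X$, $y\in Y$ and $z\in Z$, put
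$$\delta(x,z)=P(x,z),\qquad\delta(z,y)=P'(z,y),\qquad\delta(x,y)=t(x,y).$$
Give distinct points of the same copy the value $2n^2+1$. Then $\{x,y\}$ is a weak cluster exactly when $\mathbf B(x,y)$ misses $Z$, that is, when the $(x,y)$ entry of the product exceeds $t(x,y)$. A simultaneous binary search determines all entries. □

**Proposition 22.** *From a graph on $n$ vertices, one can construct in time $O(n^2)$ a metric $d$ on $2n$ points, with values in $\{0,2,3,4\}$, and a split that is a $d$-split if and only if the graph has no 4-clique.*

PROOF. Let $A$ and $B$ be two copies of the vertex set. Two distinct points are at distance 3 if they represent adjacent vertices. Otherwise their distance is 2 if they lie in the same copy, and 4 if they do not. All nonzero values lie in $[2,4]$, so $d$ is a metric.

For $x,y\in A$ and $z,r\in B$, we have $p_1\le6\le\min\{p_2,p_3\}$. Thus $\beta(xy|zr)=0$ exactly when all six distances equal 3, that is, when $x,y,z,r$ represent a 4-clique. □

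It is conjectured that combinatorial algorithms, an informal class that excludes fast matrix multiplication, need time $n^{3-o(1)}$ for Boolean matrix multiplication and $n^{4-o(1)}$ for 4-clique detection (see [21, 1]). Under these conjectures, the exponents of Corollary 9 and Theorem 16 are optimal in that class.

## 9. Discussion

Our results rest on two properties of weakly hierarchical interval convexities. The first is that they have few covering pairs (Theorem 5). A condition on pairs can therefore be checked in all clusters for the worst-case cost of checking it in one. This gives a linear-time algorithm for the models of [5, 6, 10] (Theorem 8). It also gives the whole split decomposition in the time needed to check one balanced split from its definition (Theorem 16). The second property is that convexity is expressed by a quadratic equation in the indicator vector of a set (Theorem 11). This makes matrix multiplication applicable (Theorems 15 and 19).

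**Remark 23.** The exponents of Theorems 15 and 19 decrease with $\omega$. The bound $9/4$ on the exponent of matrix multiplication announced in [18] turns them into $21/8+\varepsilon$ and $29/8+\varepsilon$. We do not claim that these exponents are optimal. The exponent $(3+\omega)/2$ is that of Duan and Pettie [12] for the (min, max)-product, for which an improvement has recently been announced [14].

Three questions remain open.

1 – What is the exact maximum number of covering pairs of a $k$-weakly hierarchical convexity for $k\ge3$?

2 – Can Theorem 15 be made deterministic, and can the isolation indices of the weak clusters be obtained within the same time?

3 – Can the split decomposition of a real-valued dissimilarity be computed as fast as a 4-clique can be detected?

## References

1. A. Abboud, A. Backurs, and V. Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. *SIAM J. Comput.*, 47:2527–2555, 2018.
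2. H.-J. Bandelt and A. W. M. Dress. Weak hierarchies associated with similarity measures: an additive clustering technique. *Bull. Math. Biology*, 51:133–166, 1989.
3. H.-J. Bandelt and A. W. M. Dress. A canonical decomposition theory for metrics on a finite set. *Adv. Math.*, 92:47–105, 1992.
4. V. Berry and D. Bryant. Faster reliable phylogenetic analysis. In *Proc. RECOMB*, 1999.
5. P. Bertrand and J. Diatta. Multilevel clustering models and interval convexities. *Discrete Applied Mathematics*, 222:54–66, 2017.
6. P. Bertrand and J. Diatta. An interval convexity-based framework for multilevel clustering with applications to single-linkage clustering.
7. A. Björklund and A. Lingas. Fast Boolean matrix multiplication for highly clustered data. In *Proc. WADS*, 2001.
8. G. S. Brodal, R. Fagerberg, A. Östlin, C. N. S. Pedersen, and S. S. Rao. Computing refined Buneman trees in cubic time. In *Proc. WABI*, 2003.
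9. F. Brucker, P. Préa, and C. Châtel. Totally balanced dissimilarities. *Journal of Classification*, 2019. doi:10.1007/s00357-019-09320-w.
10. M. Changat, P. G. Narasimha-Shenoi, and P. F. Stadler. Axiomatic characterization of transit functions of weak hierarchies. *The Art of Discrete and Applied Mathematics*, 2:#P1.01, 2019.
11. V. Chepoi and B. Fichet. A note on circular decomposable metrics. *Geom. Dedicata*, 69:237–240, 1998.
12. R. Duan and S. Pettie. Fast algorithms for (max, min)-matrix multiplication and bottleneck shortest paths. In *Proc. SODA*, 2009.
13. D. Eppstein, M. T. Goodrich, and D. S. Hirschberg. Improved combinatorial group testing algorithms for real-world problem sizes. *SIAM J. Comput.*, 36:1360–1375, 2007.
14. Faster min max matrix multiplication. Preprint, arXiv:2612.21213, 2026.
15. D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151, 1987.
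16. H. G. Landau. On dominance relations and the structure of animal societies: III. The condition for a score structure. *Bull. Math. Biophysics*, 15:143–148, 1953.
17. J. Matoušek. Computing dominances in $E^n$. *Inform. Process. Lett.*, 38:277–278, 1991.
18. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
19. J. A. Rhodes. Topological metrizations of trees, and new quartet methods of tree inference. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 17:2107–2118, 2020.
20. S. Snir and S. Rao. Quartets MaxCut: a divide and conquer quartets algorithm. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 7:704–718, 2010.
21. V. Vassilevska Williams and R. R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *J. ACM*, 65(5):27, 2018.
22. V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. New bounds for matrix multiplication: from alpha to omega. In *Proc. SODA*, 2024.
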